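# A Quarter at a Time: A Counting Proof of the Bicriteria Guarantee for VITA(min)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In VITA(min), $n$ nonnegative load vectors are assigned to buckets with nonnegative weights, subject to assignment constraints. Each bucket pays its weight times the smallest coordinate of its total load. The central theorem of Aiyar, Gupta, Rajaraman, Shen, Sun and Sundaram is an $O(\log n,\log n)$ bicriteria approximation for this problem, obtained by randomized rounding of a linear program. We prove this guarantee with a different algorithm and one counting inequality. The algorithm raises a price threshold, and keeps a greedy sweep through the buckets whenever the sweep places more than a quarter of the remaining vectors. It is deterministic and runs in polynomial time for any number of dimensions. On every feasible instance it uses at most $1+\log_{4/3}n$ copies of each bucket and pays at most twice the single-copy optimum.

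**Keywords and phrases** Bicriteria approximation, Vector assignment, Greedy algorithm

## 1 Introduction

An enterprise that spreads its services over several clouds must decide which services go together. Aiyar et al. [1] model such decisions by a family of problems called VITA (Vectors-In-Total Assignment). They single out their bicriteria theorem for VITA(min) as the theoretical core of their work. This paper gives a short, elementary proof of that guarantee.

### 1.1 Motivation and Model

**Scenario. Choosing a maintenance hour:** Every cloud must shut down for an hour, and it picks the hour in which its load is lightest. Services that are quiet at the same time should therefore share a cloud. Describing each service by its hourly loads leads to the following problem.

The input has $n\ge1$ vectors $\bar V_i$ with $d$ nonnegative coordinates, and $m$ buckets with weights $w_j\ge0$. A bipartite graph $G$ says which vectors may go to which buckets. We assume that the instance is feasible, meaning that every vector has a neighbor in $G$. An assignment that respects $G$ and gives bucket $j$ the index set $B_j$ costs

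$$\sum_{j=1}^m w_j\,\min_{1\le k\le d}\ \sum_{i\in B_j}\bar V_i(k).$$

Let OPT be the least such cost. In the terminology of [1], this is the *constrained, unbounded* case: $G$ is arbitrary and $d$ is part of the input.

A bicriteria solution may use several *copies* of a bucket. Each copy inherits the weight and the neighbors of the original, and pays for its own smallest coordinate. An $(\alpha,\beta)$ bicriteria approximation assigns all vectors, uses at most $\beta$ copies of each bucket, and costs at most $\alpha\cdot\mathrm{OPT}$.

### 1.2 Our results

Theorem 9 of [1] gives a bicriteria approximation with $\alpha,\beta=O(\log n)$. Its statement says "Bounded", while its section heading and the summary of results say "Unbounded". We cover both readings. We prove the guarantee for a new algorithm, and do not reanalyze the rounding algorithm of [1].

For the model above, our results are the following.

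- **The bicriteria theorem.** A deterministic polynomial-time algorithm achieves $\alpha=2$ and $\beta=1+\log_{4/3}n$ (Theorem 2).
- **A trade-off.** Changing one constant gives $\alpha=1+\varepsilon$ and $\beta=1+(2+2/\varepsilon)\ln n$, for any $0<\varepsilon\le1$. As in [1], the cost bound also holds against fractional solutions (Corollary 3).

The proof in [1] sets up a linear program, shows that it is a relaxation, and reshapes an optimal fractional solution. It then rounds that solution at random for logarithmically many rounds and applies a union bound. Its bounds on cost and copies are in expectation.

Our proof of Theorem 2 needs none of these steps, and it cites no outside result. It shows that, for every $\theta\ge0$, we charge more than $\theta$ to at most twice as many vectors as the optimum does. The bounds hold on every run, and the cost factor drops from logarithmic to constant. The leading constant in the number of copies is larger than in the expected count of [1].

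### 1.3 Related Work

With unit weights and no assignment constraints, VITA(min) is the non-metric $k$-median problem with $k=m$, where dimensions play the role of centers. Lin and Vitter [10] gave a $(1+\varepsilon,O(\varepsilon^{-1}\log n))$ bicriteria approximation for that problem by filtering an LP solution. Corollary 3 has the same trade-off. Young [11] improved it with a greedy algorithm on capped costs. Chrobak et al. [4] removed the loss in cost, and Young [12] sharpened the size bound and dispensed with solving the LP. These later results are stronger than ours in their setting, but they limit only the total number of centers. VITA needs a limit for each bucket.

Limits of that kind are partition matroid constraints. Our sweep is the locally greedy algorithm of Fisher, Nemhauser and Wolsey [6], in the coverage form studied by Chekuri and Kumar [3]. Lemma 1 is their factor-two argument, which we prove in full. Repeating greedy sweeps for logarithmically many rounds is also known. See [3] and Gonen and Shavitt [8] for covering, and Feldman and Kuhnle [5] for monotone submodular functions.

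Applying the iterated greedy method of [5] to the capped costs of [11, 12] suggests another route to the theorem. That route has to calibrate a cap to the unknown optimum and track the capped cost through a recurrence. Our algorithm never estimates the optimum, and its choices depend only on counts of vectors.

Comparing two solutions level by level is familiar from minimum latency [2] and from fair and all-norms optimization [7, 9]. Our contribution is the rule that joins this comparison to the sweep: raise the threshold exactly when a sweep fails to place more than a quarter of what remains. We have not found this argument in earlier work.

Section 2 presents the algorithm and the statements, and Section 3 concludes. The proofs are in Appendix A.

## 2 VITA(min)

### 2.1 Constrained, Unbounded - $(2,O(\log n))$ bicriteria

Define the *price* of vector $i$ in dimension $k$ of bucket $j$ by

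$$c(i,j,k)=\begin{cases}w_j\bar V_i(k)&\text{if } G \text{ allows vector } i \text{ in bucket } j,\\ \infty&\text{otherwise.}\end{cases}$$

For the analysis, fix an optimal assignment $B_1^*,\dots,B_m^*$, and let $k_j$ be a dimension in which the load of $B_j^*$ is smallest. For $i\in B_j^*$ put $c_i^*=c(i,j,k_j)$, so that $\mathrm{OPT}=\sum_i c_i^*$. Let

$$N(\theta)=|\{i: c_i^*>\theta\}|.$$

In a sweep, each bucket in turn takes as many vectors as it can in a single dimension, at prices no higher than a finite threshold $\theta$.

**Algorithm 1** Sweep$(R,\theta)$

> 1. Set $L\leftarrow R$.
> 2. **for** $j=1,\dots,m$ **do**
>    - Choose $k$ to maximize the size of $S=\{i\in L: c(i,j,k)\le\theta\}$.
>    - Place $S$ in a new copy of bucket $j$, charge each $i\in S$ the price $p_i=c(i,j,k)$, and remove $S$ from $L$.

▶ **Lemma 1.** *If Sweep$(R,\theta)$ places $t$ vectors, then $|R|\le 2t+N(\theta)$.*

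So a sweep can place few vectors only when the optimum also has many expensive vectors. This is the signal to raise the threshold. Let $0=\theta_0<\theta_1<\dots<\theta_q$ list the number $0$ and all finite prices.

**Algorithm 2** Bicriteria Approximation for Constrained, Unbounded VITA(min)

> 1. Set $R\leftarrow\{1,\dots,n\}$.
> 2. **for** $\theta=\theta_0,\theta_1,\dots,\theta_q$ **do**
>    - Run Sweep$(R,\theta)$ tentatively.
>    - **if** it places more than $|R|/4$ vectors, **then** keep it, remove those vectors from $R$, and sweep again with the same $\theta$.
>    - **else** discard it and move to the next threshold.
> 3. Output the placements made by the kept sweeps.

▶ **Theorem 2.** *On every feasible instance of Constrained, Unbounded VITA(min) with nonnegative loads and weights, Algorithm 2 assigns all vectors, uses at most $1+\log_{4/3}n$ copies of each bucket, and costs at most $2\cdot\mathrm{OPT}$. It performs $O((nmd)^2)$ arithmetic operations and comparisons.*

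### 2.2 Constrained, Unbounded - $(1+\varepsilon,O(\varepsilon^{-1}\log n))$ bicriteria

This subsection is not needed for Theorem 2. It shows that the counting argument also recovers the LP benchmark.

A *fractional solution* consists of numbers $x_{ijk},y_{jk}\ge0$ such that $x_{ijk}=0$ whenever $c(i,j,k)=\infty$, and

$$x_{ijk}\le y_{jk}\quad\forall i,j,k,\qquad \sum_k y_{jk}\le1\quad\forall j,\qquad \sum_{j,k}x_{ijk}\ge1\quad\forall i.$$

Its value is $\sum x_{ijk}\,c(i,j,k)$, taken over the finite prices. Every feasible point of the min-LP of [1] that respects $G$ is a fractional solution. The optimal assignment, with the dimensions $k_j$, gives one of value OPT.

▶ **Corollary 3.** *Under the assumptions of Theorem 2, let $0<\varepsilon\le1$ and replace $1/4$ in Algorithm 2 by $\delta=\varepsilon/(2+2\varepsilon)$. The algorithm then assigns all vectors, uses at most $1+(2+2/\varepsilon)\ln n$ copies of each bucket, and costs at most $1+\varepsilon$ times the value of any fractional solution.*

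## 3 Conclusion and Future work

The bicriteria guarantee for VITA(min) follows from counting what a greedy sweep leaves behind. We have made no attempt to optimize the running time, and we have not run experiments. It would be interesting to know whether an equally short argument gives cost at most OPT with $O(\log n)$ copies of each bucket, in analogy with the $k$-median results of [4, 12].

## A Proofs

**Proof of Lemma 1.** Let $L$ be the set left at the end of the sweep, and let $t_j$ be the number of vectors that bucket $j$ took. The vectors $i\in L\cap B_j^*$ with $c_i^*\le\theta$ were all available on the turn of bucket $j$, and choosing dimension $k_j$ would have taken them all. So there are at most $t_j$ of them.

Summing over $j$, at most $t$ vectors of $L$ have $c_i^*\le\theta$. At most $N(\theta)$ have $c_i^*>\theta$. Hence $|R|-t=|L|\le t+N(\theta)$. ◀

**Proof of Theorem 2.** *Copies.* A kept sweep uses one copy of each bucket and shrinks $R$ to less than $3/4$ of its size. If $K$ sweeps are kept, then $R$ is nonempty before the last one, so $1\le(3/4)^{K-1}n$. Thus $K\le1+\log_{4/3}n$.

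*Feasibility.* The algorithm leaves a threshold $\theta$ only after a sweep with $t\le|R|/4$. At that moment Lemma 1 gives $|R|\le|R|/2+N(\theta)$, that is,

$$|R|\le2N(\theta).\tag{1}$$

Since $N(\theta_q)=0$, every vector is eventually placed. Only finite prices are charged, so the placement respects $G$.

*Cost.* A vector with $p_i>\theta_\ell$ was still in $R$ when the algorithm left $\theta_\ell$. By (1), there are at most $2N(\theta_\ell)$ such vectors. Each $p_i$ and each $c_i^*$ is one of the thresholds, so it equals the sum of the gaps $\theta_{\ell+1}-\theta_\ell$ below it. Therefore

$$\sum_i p_i=\sum_{\ell=0}^{q-1}(\theta_{\ell+1}-\theta_\ell)\,|\{i:p_i>\theta_\ell\}|\ \le\ 2\sum_{\ell=0}^{q-1}(\theta_{\ell+1}-\theta_\ell)\,N(\theta_\ell)=2\sum_i c_i^*=2\cdot\mathrm{OPT}.$$

The charges in a copy add up to its weight times one coordinate of its load, whereas the copy pays only for its smallest coordinate. So the solution costs at most $\sum_i p_i$.

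*Time.* At most $n$ sweeps are kept, and one is discarded for each of the at most $nmd+1$ thresholds. A sweep takes $O(nmd)$ operations. ◀

**Proof of Corollary 3.** Fix a fractional solution $(x,y)$, and redefine $N(\theta)$ as the sum of $x_{ijk}$ over all triples with $c(i,j,k)>\theta$. Then $N(\theta_q)=0$, and the value of the solution is $\sum_{\ell<q}(\theta_{\ell+1}-\theta_\ell)N(\theta_\ell)$.

Lemma 1 remains true. Indeed, in the notation of its proof, $t_j\ge|\{i\in L:c(i,j,k)\le\theta\}|$ for every $k$. Hence

$$t_j\ \ge\ \sum_k y_{jk}\,|\{i\in L:c(i,j,k)\le\theta\}|\ \ge\ \sum_{i\in L}\ \sum_{k:\,c(i,j,k)\le\theta}x_{ijk}.$$

Summing over $j$ and using $\sum_{j,k}x_{ijk}\ge1$ gives $t\ge|L|-N(\theta)$, as required.

A discarded sweep now has $t\le\delta|R|$, so (1) becomes $|R|\le N(\theta)/(1-2\delta)=(1+\varepsilon)N(\theta)$. Feasibility and the cost bound follow as in Theorem 2, with $1+\varepsilon$ in place of $2$. Finally, if $K$ sweeps are kept, then $1\le(1-\delta)^{K-1}n\le e^{-\delta(K-1)}n$. So $K\le1+(\ln n)/\delta=1+(2+2/\varepsilon)\ln n$. ◀
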